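# Limits of Safe Exploration under an Unknown State-Dependent Input Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that learns on a physical system should keep the state in a safe set with a prescribed probability at every timestep. Okawa et al. obtained such a guarantee under Gaussian disturbance from a linear model with bounded error. For a bounded safe set, however, their error bound forces the input matrix to be known exactly. In this study, we determine what can be guaranteed when this matrix is an unknown function of the state with values in a known compact set. Let the safe set be dilated by a factor $L$. Apart from marginal cases, the smallest achievable violation probability is either $\exp(-\Theta(L^2))$ or $L^{-p+o(1)}$ with $p\le1$. The lower bounds hold for every learning controller. In the second case, deterministic state feedback fails completely, and randomized conservative inputs attain the optimal exponent. For an unknown scalar gain and directly actuated unstable modes, we compute this exponent exactly. We also prove that safety becomes impossible beyond a sharp threshold, which is given by the Green function of the set of possible gains.

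## 1 Introduction

Safe exploration methods for reinforcement learning (RL) use prior knowledge to protect the controlled object while a policy is being learned. It is therefore important to know how much prior knowledge they need.

Okawa et al. [13] considered input-affine nonlinear systems under Gaussian disturbance. Their method switches between exploratory inputs and deterministic conservative inputs, and it satisfies a chance constraint at every timestep. They regard it as an advantage that the actuation dynamics need only be partly known. However, their bound on the model error is uniform over all inputs. As we explain in Section 2, this means that the effect of the input on every constraint is known exactly.

In this study, we ask how far the guarantee extends when the actuation is uncertain. We obtain three results.

- **A gap in the achievable safety.** For every dimension and every compact set of input matrices, outside marginal cases, the optimal violation probability either decays like a Gaussian tail in the size $L$ of the safe set or is at least $c/L$. In the latter case, we characterize its exponent by matching upper and lower bounds.
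- **The role of randomization.** Beyond the Gaussian regime, every deterministic state feedback lets the state diverge almost surely for some admissible system. Randomized conservative inputs still attain every safety level, for large $L$, whenever the exponent is positive.
- **An exact solution for scalar gains.** For an arbitrary compact set of nonzero gains, we compute the exponent and the threshold beyond which no controller is safe. For example, consider a scalar system with pole $2$. Deterministic feedback tolerates gain errors below $50\%$, randomized feedback tolerates errors below $80\%$, and no controller tolerates errors above $80\%$. If the sign of the gain is also an unknown function of the state, the threshold is $25\%$.

Section 2 formulates the problem, and Section 3 describes the method that attains the bounds. Section 4 states the theoretical results, and Section 5 evaluates them on examples. Sections 6 and 7 give limitations and conclusions. Complete proofs are in the Appendix.

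### Comparison with related works

In safe RL, the input matrix is commonly assumed known [5] or learned under a Gaussian process prior [11]. We assume only that its range is known. Xie and Guo [19] studied the limits of feedback for an unknown drift and a known gain. Like theirs, our lower bounds fix the unknown function along the trajectory.

Worst-case stabilization is described by convex Lyapunov functions [4], and the threshold of $50\%$ above is the classical sector bound [8]. Our Gaussian regime is essentially this known case. To go beyond it, we adapt extremal norms [2] and a normalization argument of nonlinear Perron–Frobenius theory [12] to nonconvex gauges and randomized inputs.

Ranade and Sahai [15] determined the moment and logarithmic stabilizability of scalar systems whose gains are independent samples from a *known* law. They also proved a strong converse by a logarithmic drift argument, which Lemma 5 adapts. Deterministic linear feedback is optimal in their model, whereas it can fail in ours. The relation between critical moments and power-law tails of a fixed random recursion goes back to Kesten [10].

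The closest work is that of Altschuler and Parrilo [1] on gradient descent with random stepsizes; see also Kalousek [9]. They showed that inverse stepsizes with the arcsine law equalize the *logarithmic* contraction over an interval of unpredictable curvatures, and they solved the corresponding game. In our terms, this is the disturbance-free limit $p\to0$ for an interval of gains. The idea of dividing by a random guess of the gain comes from this line of work. The same limiting constant appears in Tannenbaum's gain margin [17, 18] and, for general sets, in polynomial iterations [6].

A logarithmic rate does not determine the violation probability. For that purpose, we solve the game for every $p\in(0,1)$ and every compact gain set, using the extremal measures of Björck [3]. To our knowledge, the resulting minimax exponents and the gap theorem for general input matrices are new.

## 2 Problem formulation

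As in [13], the controlled object is

$$x_{k+1}=f(x_k)+G(x_k)u_k+w_k,\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m, \tag{1}$$

with a fixed initial state $x_0$ and unknown Borel functions $f$ and $G$. We write $|\cdot|$ for the Euclidean norm.

**Assumption 1.** A matrix $A$, a number $\delta\ge0$ and a nonempty compact set $\mathcal G\subset\mathbb R^{n\times m}$ are known such that $|f(x)-Ax|\le\delta$ and $G(x)\in\mathcal G$ for all $x$. We call such pairs $(f,G)$ *admissible*.

**Assumption 2.** The disturbances $w_k$ are independent with law $\mathcal N(\mu_w,\Sigma_w)$, where $\Sigma_w$ is positive definite.

**Assumption 3.** The safe set is $\mathcal X_L=\{x:Hx\preceq Ld\}$. All entries of $d$ are positive, and $\mathcal X_1$ is bounded.

Assumption 3 of [13] requires a known matrix $B$ such that every row $h_j^\top$ of $H$ satisfies

$$\sup_{x,u}\big|h_j^\top\big(f(x)-Ax+(G(x)-B)u\big)\big|<\infty .$$

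A bounded affine function of $u$ is constant, so this gives $HG(x)=HB$. When the safe set is bounded, $H$ has full column rank. That assumption therefore corresponds to $\mathcal G=\{B\}$.

A *controller* $\pi$ chooses $u_k$ as a measurable function of $x_0,\dots,x_k$, of $w_0,\dots,w_{k-1}$, and of an independent random seed. This includes every RL algorithm that observes the states and the costs $c(x_k,u_k,w_k)$. We define

$$R_T(L)=\inf_\pi\ \sup_{(f,G)\text{ admissible}}\ \max_{1\le k\le T}\Pr\{x_k\notin\mathcal X_L\},\qquad R(L)=\sup_{T}R_T(L). \tag{2}$$

The controller may depend on $L$ and $T$. The chance constraint $\Pr\{x_k\in\mathcal X_L\}\ge\eta$ at every timestep can be guaranteed for all horizons if $R(L)<1-\eta$. It cannot be guaranteed for all horizons if $R(L)>1-\eta$.

Throughout, $c$ and $C$ denote positive constants that do not depend on $L$, $T$ or $k$.

## 3 Safe exploration method with randomized conservative inputs

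Let $0<p\le1$. A *$p$-seminorm* is a function $\varphi:\mathbb R^n\to[0,\infty)$ such that

$$\varphi(tx)=|t|^p\varphi(x),\qquad \varphi(x+y)\le\varphi(x)+\varphi(y).$$

It is a *$p$-norm* if it vanishes only at the origin.

**Definition 1.** For a $p$-seminorm $\varphi$, let

$$\mathcal S\varphi(x)=\inf_\nu\ \max_{G\in\mathcal G}\int\varphi(Ax+Gu)\,d\nu(u),$$

where $\nu$ ranges over compactly supported probability measures on $\mathbb R^m$. The *contraction factor of order $p$* is

$$\lambda_p=\inf\{\lambda>0:\ \mathcal S\varphi\le\lambda\varphi\text{ for some }p\text{-norm }\varphi\}.$$

This number depends only on $A$, $\mathcal G$ and $p$. For $p=1$, convexity allows us to replace $\nu$ by its mean. Thus $\lambda_1$ is the best worst-case contraction factor in a norm under deterministic feedback.

**Definition 2.** A *conservative input of order $p$* is a Borel family of laws $(\nu_x)$ such that, for some $p$-norm $\varphi$ and some $\theta<1$,

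$$\int\varphi(Ax+Gu)\,d\nu_x(u)\le\theta\varphi(x)\qquad\text{for all }x\in\mathbb R^n,\ G\in\mathcal G. \tag{3}$$

Fix a bounded Borel exploration region $\mathcal E$, independent of $L$. The method is

$$\begin{cases}\text{(i) } u_k=\bar u_k+\Sigma_k^{1/2}\zeta_k,\quad \zeta_k\sim\mathcal N(0,I),&\text{if }x_k\in\mathcal E,\\[2pt] \text{(ii) } u_k\sim\nu_{x_k},&\text{if }x_k\notin\mathcal E.\end{cases} \tag{4}$$

All samples are drawn afresh. The RL algorithm may choose the mean $\bar u_k$ and the covariance $\Sigma_k$ freely within fixed bounded sets. Randomization can help in case (ii) because $G(x_k)$ is already determined when $u_k$ is drawn.

## 4 Theoretical limits of chance constraint satisfaction

We first bound the violation probability of (4). We then prepare the lower bounds and treat scalar gains. Subsection 4.4 combines these results. Assumptions 1–3 hold throughout.

### 4.1 Theoretical result on the conservative inputs

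**Lemma 1.** If $\lambda_p<1$, a conservative input of order $p$ exists. With any such input, the method (4) satisfies $\Pr\{x_k\notin\mathcal X_L\}\le CL^{-p}$ for all $k$ and all admissible pairs. If $\lambda_1<1$, the conservative input can be chosen deterministic, and the bound improves to $Ce^{-cL^2}$.

See Appendix A.2 for the proof. No bound on the recovery time is required.

### 4.2 Theoretical results on unfavorable input matrices

**Lemma 2.** Let $0<\lambda<\lambda_p$. There are a nonzero $p$-seminorm $\varphi$, a finite Borel partition $(\mathcal C_j)$ of $\mathbb R^n$, and probability measures $P_j$ on $\mathcal G$ such that

$$\int\varphi(Ax+Gu)\,dP_j(G)\ge\lambda\varphi(x)\qquad\text{for all }x\in\mathcal C_j,\ u\in\mathbb R^m. \tag{5}$$

Conversely, if a nonzero $p$-seminorm $\psi$ satisfies $\mathcal S\psi\ge\lambda'\psi$, then $\lambda_p\ge\lambda'$.

For any finite Borel partition $(\mathcal C_j)$ and any laws $P_j$ on $\mathcal G$, we define the *auxiliary system*

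$$x_{k+1}=Ax_k+G_ku_k+w_k, \tag{6}$$

where $G_k$ is drawn afresh from $P_j$ when $x_k\in\mathcal C_j$.

**Lemma 3.** For every auxiliary system,

$$R_T(L)\ge\inf_\pi\max_{1\le k\le T}\Pr\nolimits_{(6)}\{x_k\notin\mathcal X_L\}.$$

Appendices A.3 and A.4 contain the proofs. Lemma 3 shows that a fixed unknown function can imitate freshly drawn matrices. Hence lower bounds for (6) also apply to controllers that try to learn $G$.

### 4.3 Theoretical results on scalar gains

Let $\Gamma\subset\mathbb C\setminus\{0\}$ be compact with connected complement. Write $\operatorname{cap}\Gamma$ for its logarithmic capacity. When this is positive, write $\mu_\Gamma$ for its equilibrium measure and set

$$r_0=r_0(\Gamma)=\operatorname{cap}\Gamma\cdot\exp\Big(-\int\log|s|\,d\mu_\Gamma(s)\Big).$$

Thus $-\log r_0$ is the value at the origin of the Green function of the complement of $\Gamma$, with pole at infinity. We set $r_0=0$ if $\operatorname{cap}\Gamma=0$.

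Now let $\Gamma$ be real with at least two points. For $0<p<1$, let $\mu_p$ maximize $\iint|s-t|^p\,d\mu(s)\,d\mu(t)$ among probability measures on $\Gamma$. Define

$$r_p=\left(\frac{\iint|s-t|^p\,d\mu_p(s)\,d\mu_p(t)}{\int|t|^p\,d\mu_p(t)}\right)^{1/p},\qquad r_1=\min_{\kappa\in\mathbb R}\max_{g\in\Gamma}|1-\kappa g|. \tag{7}$$

Let $\sigma_p$ be the probability measure proportional to $|t|^p\,d\mu_p(t)$.

**Lemma 4.** Let $\Gamma\subset\mathbb R\setminus\{0\}$ be compact with at least two points, and let $0<p<1$.

- (a) If $\gamma\sim\sigma_p$, then $\mathbb E|1-g/\gamma|^p=r_p^p$ for every $g\in\Gamma$.
- (b) There is a random $g\in\Gamma$ such that $\mathbb E|1-\kappa g|^p\ge r_p^p$ for every $\kappa\in\mathbb C$, with equality when $1/\kappa\in\Gamma$.
- (c) The function $p\mapsto r_p$ is continuous and strictly increasing on $[0,1]$.

The next lemma also allows complex gains.

**Lemma 5.** Let $\ell\in\mathbb C^n\setminus\{0\}$ satisfy $\ell^\top A=\alpha\ell^\top$. Suppose that a continuous map $g\mapsto G_g$ from $\Gamma$ to $\mathcal G$ satisfies $\ell^\top G_g=g\,b^\top$ for a fixed $b\in\mathbb C^m$. If $|\alpha|\,r_0(\Gamma)>1$, then $R(L)=1$ for every $L$.

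These lemmas are proved in Appendices A.5 and A.6.

### 4.4 Main theoretical results: Optimal violation probability

**Theorem 1.** Let $0<p\le1$. The following hold for all sufficiently large $L$.

- (i) If $\lambda_1<1$, then $e^{-CL^2}\le R(L)\le e^{-cL^2}$.
- (ii) If $\lambda_p<1$, then $R(L)\le CL^{-p}$.
- (iii) If $\lambda_p>1$, then $R_T(L)\ge cL^{-p}$ for every $T\ge CL^p$.

Moreover, suppose $\lambda_1>1$. If a controller equals a deterministic feedback $u=\pi(x)$ outside a bounded set, then $|x_k|\to\infty$ almost surely for some admissible pair.

*Sketch of proof.* The upper bounds follow from Lemma 1. For (iii), we truncate the function $\varphi$ of Lemma 2 at a level of order $L^p$. In the auxiliary system, the truncated function gains at least a constant in expectation whenever the state is safe. It loses at most $O(L^p)$ otherwise. Since it is bounded, the expected fraction of unsafe timesteps is at least of order $L^{-p}$. Lemma 3 transfers this bound to (1). Appendix A.7 gives the complete argument.

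We call $(A,\mathcal G)$ *non-marginal* if $\lambda_1\ne1$ and $\lambda_p=1$ for at most one $p$.

**Corollary 1.** For every $(A,\mathcal G)$, the pair $(sA,\mathcal G)$ is non-marginal for all but countably many $s>0$. For a non-marginal pair, exactly one of the following holds:

$$R(L)=e^{-\Theta(L^2)},\qquad\text{or}\qquad R(L)=L^{-p_*+o(1)}\ \text{ and }\ R(L)=\Omega(1/L).$$

Here $p_*=\sup\{p\in(0,1]:\lambda_p<1\}$, with $\sup\emptyset=0$.

Thus a safety level $\eta$ close to one needs a safe set whose size is either of order $\sqrt{\log(1/(1-\eta))}$ or at least of order $1/(1-\eta)$.

For scalar gains, the answer is explicit under the following assumption.

**Assumption 4.** We have $\mathcal G=\{gB:g\in\Gamma\}$, where $\Gamma\subset\mathbb R\setminus\{0\}$ is compact with at least two points. The spectral radius $a$ of $A$ exceeds one. In suitable coordinates $x=(x^u,x^s)$,

$$A=\begin{bmatrix}A_u&0\\0&A_s\end{bmatrix},\qquad B=\begin{bmatrix}B_u\\B_s\end{bmatrix},$$

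where $A_s$ has spectral radius less than one and $B_u$ has a right inverse $B_u^+$. The block $A_s$ may be absent.

The condition on $A$ and $B$ covers all fully actuated unstable systems. It also covers stabilizable single-input systems with one unstable mode and all other modes strictly stable.

**Theorem 2.** Suppose that Assumption 4 also holds.

- (i) If $ar_1<1$, then $R(L)=e^{-\Theta(L^2)}$.
- (ii) If $ar_0<1<ar_1$, then $R(L)=L^{-p_*+o(1)}$, where $p_*\in(0,1)$ is the unique solution of $a\,r_{p_*}=1$. Deterministic feedback fails as in Theorem 1.
- (iii) If $ar_0>1$, then $R(L)=1$ for every $L$.

Whenever $0<p<1$ and $ar_p<1$, a conservative input of order $p$ is

$$u_k=-\frac1{\gamma_k}B_u^+A_ux_k^u,\qquad\gamma_k\sim\sigma_p. \tag{8}$$

The lower bounds hold without the condition on $B_u$.

Corollary 1 and Theorem 2 are proved in Appendices A.7 and A.8.

## 5 Evaluation on examples

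### 5.1 Scalar gains

Let Assumption 4 hold, and let $0<\rho<1$. The Green function of an interval gives the classical formula [6]

$$r_0([g_-,g_+])=\frac{\sqrt{g_+}-\sqrt{g_-}}{\sqrt{g_+}+\sqrt{g_-}}\qquad(0<g_-<g_+).$$

For $I=[1-\rho,1+\rho]$, we obtain $r_0=\rho/(1+\sqrt{1-\rho^2})$ and $r_1=\rho$. The Green function for $I\cup(-I)$ at $z$ is half of that for $[(1-\rho)^2,(1+\rho)^2]$ at $z^2$. This set therefore has $r_0=\sqrt\rho$, and its $r_1$ equals $1$. Finite sets have $r_0=0$. Theorem 2 now gives the following table.

| Gain set $\Gamma$ | Gaussian decay | Power-law decay | $R(L)=1$ |
|---|---|---|---|
| $I$ | $\rho<1/a$ | $1/a<\rho<\frac{2a}{a^2+1}$ | $\rho>\frac{2a}{a^2+1}$ |
| $I\cup(-I)$ | never | $\rho<1/a^2$ | $\rho>1/a^2$ |
| $\{1-\rho,1+\rho\}$ | $\rho<1/a$ | $\rho>1/a$ | never |
| $\{-1,1\}$ | never | always | never |

In the first row, randomization raises the tolerable ratio between the largest and smallest gains from $(a+1)/(a-1)$ to its square.

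For the exponent in that row, we use the identity of Pólya and Szegő [14]:

$$\int_{-1}^1|s-t|^p(1-t^2)^{-(1+p)/2}\,dt=\frac{\pi}{\cos(\pi p/2)}\qquad(|s|\le1,\ 0<p<1).$$

Let $\gamma=1+\rho t$, where $t$ has density proportional to $(1+\rho t)^p(1-t^2)^{-(1+p)/2}$. Then $\mathbb E|1-g/\gamma|^p$ is constant for $g\in I$. Averaging over the random gain of Lemma 4(b) shows that this constant is $r_p^p$. Hence $p_*$ is the unique root in $(0,1)$ of

$$\pi(a\rho)^p=\cos\frac{\pi p}{2}\int_{-1}^1(1+\rho t)^p(1-t^2)^{-(1+p)/2}\,dt .$$

For $\Gamma=\{-1,1\}$, formula (7) gives $r_p^p=2^{p-1}$, so $p_*=\log2/\log(2a)$. Every exponent in $(0,1)$ therefore occurs. In particular, the exponent of the bound $\Omega(1/L)$ in Corollary 1 is optimal.

Finally, fix $\Gamma$. Theorem 2 and Lemmas 1 and 4(c) show that $R(L)\to0$ for every system satisfying Assumption 4 *if and only if $\Gamma$ has logarithmic capacity zero*. Countable compact sets have this property. The middle-thirds Cantor set in $[1,2]$ does not [16], although it has length zero.

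### 5.2 Matrix gains

Randomization does not always enlarge the tolerable uncertainty. Let $n=m\ge2$, let $A$ be $a$ times the identity with $a>1$, and let $\mathcal G$ consist of the matrices within operator-norm distance $\rho<1$ of the identity.

If $a\rho<1$, the feedback $u=-ax$ shows that $\lambda_1<1$, and the decay is Gaussian.

If $a\rho>1$, put $\ell^\top x=x_1+ix_2$ and $\Gamma=\{g\in\mathbb C:|g-1|\le\rho\}$. Let $G_g$ multiply $u_1+iu_2$ by $g$ and fix the other coordinates. The Green function of the complement of $\Gamma$ is $\log(|z-1|/\rho)$, so $r_0=\rho$. Lemma 5 gives $R(L)=1$ for every $L$.

## 6 Limitations

The marginal cases, including $ar_0=1$ and $ar_1=1$, are not settled here. For a general set $\mathcal G$, we give no efficient algorithm for $\lambda_p$. When $p_*=0$, the general result gives only $R(L)=L^{-o(1)}$, and our proof of $R(L)=1$ needs the structure in Lemma 5.

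The lower bounds use rapidly varying functions $G$. These can be chosen smooth when $\mathcal G$ is convex (Appendix A.4), but a known modulus of continuity could make learning useful. Finally, as in [13], the inputs are not subject to saturation.

## 7 Conclusion

We determined how far chance constraints at every timestep can be maintained when the input matrix is an unknown function of the state. Outside marginal cases, Gaussian violation probabilities are achievable exactly when deterministic robust contraction is possible. Beyond that point, every controller has violation probability at least of order $1/L$, and randomized conservative inputs attain the optimal exponent. For scalar gains, potential theory gives both this exponent and the threshold at which safe exploration becomes impossible.

# Appendix

## A Proofs of lemmas and theorems

### A.1 Preliminaries

Let $\mathcal F_k$ denote the history up to time $k$, including the randomness used to generate $u_k$.

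**Seminorms.** For a $p$-seminorm $\varphi$, the number $\|\varphi\|=\sup_{|x|=1}\varphi(x)$ is finite, because $\varphi(x)\le\sum_i|x_i|^p\varphi(e_i)$. Subadditivity gives

$$|\varphi(x)-\varphi(y)|\le\|\varphi\|\,|x-y|^p. \tag{A.1}$$

The zero set $\ker\varphi$ is a subspace, and $\varphi$ is invariant under translations by it.

Let $\varphi\ne0$ and $w'=w_k-\mu_w$. We have $\varphi(2w')\le\varphi(y+w')+\varphi(y-w')$, and $w'$ is symmetric and nondegenerate. Hence, for every $t>0$,

$$\inf_y\Pr\{\varphi(y+w_k)\ge t\}\ge\beta(t):=\tfrac12\Pr\{\varphi(2w')\ge2t\}>0. \tag{A.2}$$

**The operator $\mathcal S$.** This operator is monotone and satisfies $\mathcal S(t\varphi)=t\,\mathcal S\varphi$ for $t>0$. It maps $p$-seminorms to $p$-seminorms. Indeed, homogeneity follows by rescaling $u$, and subadditivity follows by adding independent inputs chosen for $x$ and for $y$.

For a law $P$ on $\mathcal G$, the function

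$$\mathcal S_P\varphi(x)=\inf_u\int\varphi(Ax+Gu)\,dP(G)$$

is a $p$-seminorm for the same reasons.

The minimax theorem [7] applies to a function that is affine in each of two variables ranging over convex sets, provided one set is compact and the function is continuous in that variable. The laws on $\mathcal G$ form a weakly compact set, so

$$\mathcal S\varphi(x)=\max_P\mathcal S_P\varphi(x). \tag{A.3}$$

**Potential theory.** Let $\Gamma\subset\mathbb C\setminus\{0\}$ be compact with connected complement, and put $\Gamma^{-1}=\{1/g:g\in\Gamma\}$. We use the following facts from [16, Sections 3.3, 4.4 and 5.5].

- (P1) If $\operatorname{cap}\Gamma>0$, then $\int\log|z-s|\,d\mu_\Gamma(s)\ge\log\operatorname{cap}\Gamma$ for every $z\in\mathbb C$. This is Frostman's theorem.
- (P2) We have $r_0(\Gamma^{-1})=r_0(\Gamma)\le1$. This follows from the symmetry, conformal invariance and positivity of the Green function.
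- (P3) There are polynomials $Q_N$ of degree $N$, with all zeros in $\Gamma$, such that $(\max_\Gamma|Q_N|/|Q_N(0)|)^{1/N}\to r_0$. One takes Fekete polynomials, or polynomials vanishing on $\Gamma$ if it is finite.

If $r_0>0$, then (P1) for $\Gamma^{-1}$ and (P2) give

$$\int\log|1-\kappa/s|\,d\mu_{\Gamma^{-1}}(s)\ge\log r_0\qquad\text{for all }\kappa\in\mathbb C. \tag{A.4}$$

### A.2 Proof of Lemma 1

Choose a $p$-norm $\varphi$ and numbers $\theta_0<\theta<1$ with $\mathcal S\varphi\le\theta_0\varphi$. At each unit vector $x$, some law $\nu$ satisfies (3) strictly. By (A.1), the same law works in a neighborhood of $x$. Finitely many such neighborhoods cover the unit sphere. Use the law of the first neighborhood containing $x/|x|$, multiply the input by $|x|$, and use $u=0$ at the origin. This defines a conservative input of order $p$.

Now take any such input. If $x_k\notin\mathcal E$, the matrix $G(x_k)$ is fixed before $u_k$ is drawn. By (3) and subadditivity, the conditional mean of $\varphi(x_{k+1})$ before this draw is at most $\theta\varphi(x_k)+C$. If $x_k\in\mathcal E$, it is at most $C$. Therefore $\sup_k\mathbb E\varphi(x_k)\le C$. Since $\varphi\ge cL^p$ outside $\mathcal X_L$, Markov's inequality gives the first bound.

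For $p=1$, replace each $\nu_x$ by its mean. Convexity preserves (3). In both cases of (4), we then have

$$\varphi(x_{k+1})\le\theta\varphi(x_k)+\xi_k,\qquad\xi_k=C(1+|w_k|+|\zeta_k|).$$

Thus $\varphi(x_k)\le\varphi(x_0)+\sum_{j<k}\theta^j\xi_{k-1-j}$. Jensen's inequality with the weights $(1-\theta)\theta^j$ gives $\sup_k\mathbb E\exp(c\,\varphi(x_k)^2)\le C$ for small $c$. Markov's inequality gives the second bound. ∎

### A.3 Proof of Lemma 2

Fix $\bar\lambda\in(\lambda,\lambda_p)$, and define

$$\varphi_0=0,\qquad\varphi_{j+1}=|\cdot|^p+\mathcal S\varphi_j/\bar\lambda .$$

These are $p$-seminorms, and they increase with $j$.

Suppose that $\|\varphi_j\|$ is bounded. By (A.1), the sequence converges uniformly on the unit sphere to a $p$-norm $\varphi_\infty\ge|\cdot|^p$. For each $\varepsilon>0$ and all large $j$, we have $\varphi_j\ge(1-\varepsilon)\varphi_\infty$, and so

$$\varphi_\infty\ge\varphi_{j+1}\ge(1-\varepsilon)\,\mathcal S\varphi_\infty/\bar\lambda.$$

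It follows that $\mathcal S\varphi_\infty\le\bar\lambda\varphi_\infty$, which contradicts $\bar\lambda<\lambda_p$. Hence $\|\varphi_j\|\to\infty$.

By (A.1) and the Arzelà–Ascoli theorem, a subsequence of $\psi_j=\varphi_j/\|\varphi_j\|$ converges locally uniformly to a $p$-seminorm $\psi_\infty$ with $\|\psi_\infty\|=1$. Since $\varphi_j\le\varphi_{j+1}$, every compactly supported $\nu$ satisfies

$$\bar\lambda\psi_j(x)\le\frac{\bar\lambda|x|^p}{\|\varphi_j\|}+\max_{G\in\mathcal G}\int\psi_j(Ax+Gu)\,d\nu(u).$$

Passing to the limit and then taking the infimum over $\nu$ gives $\mathcal S\psi_\infty\ge\bar\lambda\psi_\infty$.

Among all nonzero $p$-seminorms with $\mathcal S\varphi\ge\bar\lambda\varphi$, choose one whose kernel $V$ has the least dimension. By monotonicity, $\mathcal S\varphi$ satisfies the same inequality, and its kernel is contained in $V$. Hence $\ker\mathcal S\varphi=V$. By (A.3), each $\mathcal S_P\varphi$ vanishes on $V$. Thus $\varphi$ and all the functions $\mathcal S_P\varphi$ depend only on the projection of $x$ onto $V^\perp$.

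At each unit vector of $V^\perp$, (A.3) gives a law $P$ with $\mathcal S_P\varphi>\lambda\varphi$. By (A.1), this inequality persists in a neighborhood. A finite subcover and homogeneity give the partition and (5). On $V$ itself, (5) holds with any law.

For the converse, let $\varphi$ be a $p$-norm with $\mathcal S\varphi\le\lambda''\varphi$. Rescale it so that $\psi\le\varphi$, with equality at some $x\ne0$. Then

$$\lambda'\psi(x)\le\mathcal S\psi(x)\le\mathcal S\varphi(x)\le\lambda''\psi(x).$$

Since $\psi(x)>0$, we obtain $\lambda'\le\lambda''$, and therefore $\lambda'\le\lambda_p$. ∎

### A.4 Proof of Lemma 3

Fix a controller, and let $f(x)=Ax$. Intersect the sets $\mathcal C_j$ with a grid of half-open cubes of volume $v$. Assign to each resulting cell in $\mathcal C_j$ an independent matrix with law $P_j$. This defines a random function $G$, all of whose realizations are admissible.

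Reveal the matrix of a cell when the state first enters it. The resulting process can be coupled with (6) so that the two agree until a cell is visited for a second time.

Let $\bar q$ be the maximum of the density of $w_k$. Given the past and the matrix just applied, the next state lies in any specified cell with probability at most $\bar qv$. A second visit therefore occurs by time $T$ with probability at most $\bar qvT^2$. For each $k\le T$,

$$\mathbb E_G\Pr\nolimits_{(f,G)}\{x_k\notin\mathcal X_L\}\ge\Pr\nolimits_{(6)}\{x_k\notin\mathcal X_L\}-\bar qvT^2 .$$

The supremum over admissible pairs is at least this average. Letting $v\to0$ proves the lemma. ∎

*Remark.* If $\mathcal G$ is convex, smooth functions $G$ suffice. For a fixed realization, choose compact subsets of finitely many cells whose union contains $x_0,\dots,x_T$ with probability at least $1-\varepsilon$. A partition of unity gives a smooth $\mathcal G$-valued function that agrees with $G$ on these subsets. This changes each violation probability by at most $\varepsilon$.

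### A.5 Proof of Lemma 4

**(a)** A maximizer $\mu_p$ exists by weak compactness. Let $W>0$ be the maximum, and let $U(z)=\int|z-t|^p\,d\mu_p(t)$ for real $z$.

Perturbing $\mu_p$ toward a point mass shows that $U\le W$ on $\Gamma$. Since $U$ is continuous and $\int U\,d\mu_p=W$, we have $U=W$ on the support of $\mu_p$.

On each bounded gap of the support, $U$ is strictly concave. On each of the two unbounded gaps, it increases strictly with the distance from the support. Thus $U>W$ off the support. It follows that the support is all of $\Gamma$, that $U=W$ on $\Gamma$, and that $U\ge W$ on $\mathbb R$.

For $\gamma\sim\sigma_p$ and real $z$, we conclude that

$$\mathbb E|1-z/\gamma|^p=U(z)/U(0)\ge r_p^p,\quad\text{with equality for }z\in\Gamma. \tag{A.5}$$

**(b)** Apply (A.5) to $\Gamma^{-1}$, obtaining a random variable $\gamma'$ and a constant $r_p'$. The variable $g=1/\gamma'$ has support $\Gamma$. It satisfies $\mathbb E|1-\kappa g|^p\ge(r_p')^p$ for real $\kappa$, with equality on $\Gamma^{-1}$.

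Take $g$ and $\gamma$ independent. Computing $\mathbb E|1-g/\gamma|^p$ in the two possible orders gives $r_p'=r_p$. In particular, $r_p$ does not depend on the choice of maximizer. Complex $\kappa$ are covered by $|1-\kappa g|\ge|1-g\operatorname{Re}\kappa|$.

**(c)** Let $0<q<p<1$. Take $g$ from (b) for the exponent $q$, and take an independent $\gamma\sim\sigma_p$. The variable $Z=|1-g/\gamma|$ satisfies $(\mathbb EZ^q)^{1/q}=r_q$ and $(\mathbb EZ^p)^{1/p}=r_p>0$. Both laws have support $\Gamma$, so $Z$ takes arbitrarily small values with positive probability. Hence $Z$ is not constant, and the strict Jensen inequality gives $r_q<r_p$.

Let $J$ be the convex hull of $\Gamma^{-1}$. By (a) and (b),

$$r_p^p=\min_{\nu\text{ on }J}\ \max_{g\in\Gamma}\int|1-\kappa g|^p\,d\nu(\kappa).$$

This formula also holds for $p=1$. Indeed, convexity reduces the minimum to point masses, and a minimizer in (7) lies in $J$. That minimizer is $0$ if $\Gamma$ contains both signs, and $2/(\min\Gamma+\max\Gamma)$ otherwise. The integrand is jointly continuous in $(p,\kappa,g)$ for $p>0$, so $r_p$ is continuous on $(0,1]$.

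It remains to show that $r_p\to r_0$ as $p\downarrow0$. If $r_0>0$, take independent $s\sim\mu_{\Gamma^{-1}}$ and $\gamma\sim\sigma_p$. By (a), Jensen's inequality and (A.4),

$$\log r_p\ge\mathbb E\log|1-1/(s\gamma)|\ge\log r_0.$$

Thus $r_p\ge r_0$, which is also true when $r_0=0$.

For the reverse bound, let $\gamma$ be uniform on the zeros of $Q_N$ from (P3), counted with multiplicity. By (b),

$$r_p\le\max_{g\in\Gamma}\big(\mathbb E|1-g/\gamma|^p\big)^{1/p}.$$

As $p\downarrow0$, the functions inside the maximum decrease to the continuous function $|Q_N(g)/Q_N(0)|^{1/N}$. The convergence is uniform by Dini's theorem. Letting $N\to\infty$ gives $\limsup_{p\downarrow0}r_p\le r_0$. ∎

### A.6 Proof of Lemma 5

**Step 1: The law of the gain.** Put $\mu=\mu_{\Gamma^{-1}}$ and $c_0=\frac13\log(|\alpha|r_0)>0$.

For large $|\kappa|$, we have $\log|1-\kappa/s|\ge0\ge\log r_0$ for all $s\in\Gamma^{-1}$. For the remaining $\kappa$, this logarithm is bounded above by a constant $K>0$. By (A.4), the functions

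$$F_\kappa(s)=\min\{\log|1-\kappa/s|,\,K\}$$

therefore satisfy $\int F_\kappa\,d\mu\ge\log r_0$ for every $\kappa\in\mathbb C$.

We make them uniformly integrable by a standard restriction argument of potential theory. By (P1) and dominated convergence,

$$h_\tau(t)=\int\log^+\frac{\tau}{|t-s|}\,d\mu(s)\longrightarrow0\quad\text{as }\tau\downarrow0$$

for every $t$. Given $\varepsilon>0$, Egorov's theorem gives a compact set $E\subset\Gamma^{-1}$ with $\mu(E)\ge1-\varepsilon$ on which the convergence is uniform.

For any $\kappa$, let $t$ be a nearest point of $E$. Then $|t-s|\le2|\kappa-s|$ for all $s\in E$. Hence

$$\sup_\kappa\int_E\log^+\frac{\tau}{|\kappa-s|}\,d\mu(s)\le\sup_{t\in E}h_{2\tau}(t)\longrightarrow0 .$$

Thus the family $(F_\kappa)$ is uniformly integrable under the normalized restriction $\mu_E$ of $\mu$ to $E$. For small $\varepsilon$, we also have

$$\int F_\kappa\,d\mu_E\ge\frac{\log r_0-\varepsilon K}{1-\varepsilon}\ge\log r_0-c_0 .$$

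**Step 2: Drift.** In (6), take $G_k=G_{1/s_k}$ with independent $s_k\sim\mu_E$. Let $z_k=\ell^\top x_k$. When $z_k\ne0$,

$$z_{k+1}=\alpha z_k(1-\kappa_k/s_k)+\ell^\top w_k,\qquad\kappa_k=-\frac{b^\top u_k}{\alpha z_k}.$$

Choose $r$ so large that $\mathbb E\log(1+|\ell^\top w_k|/r)\le c_0$, and put $\Psi_k=\log\max\{|z_k|,r\}$. Since

$$|z_{k+1}-\ell^\top w_k|\le\max\{|z_{k+1}|,r\}\,\big(1+|\ell^\top w_k|/r\big),$$

we have $\Psi_{k+1}-\Psi_k\ge Y_k$, where

$$Y_k=\begin{cases}\log|\alpha|+F_{\kappa_k}(s_k)-\log(1+|\ell^\top w_k|/r),&|z_k|\ge r,\\[2pt] (\log2)\,\mathbf 1\{|z_{k+1}|\ge2r\},&|z_k|<r.\end{cases}$$

In the first case, $\mathbb E[Y_k\mid\mathcal F_k]\ge c_0$. In the second case, (A.2) for the seminorm $|\ell^\top x|$ gives a positive lower bound. Hence $\mathbb E[Y_k\mid\mathcal F_k]\ge c_1>0$ for every controller.

**Step 3: Divergence.** By Step 1, the variables $Y_k$ are uniformly integrable over all $k$ and all controllers. Given $\varepsilon'>0$, we can therefore split each $Y_k$ into a part bounded by a fixed $K'$ and a part of $L^1$ norm at most $\varepsilon'$. Orthogonality of martingale differences gives

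$$\mathbb E\Big|\frac1T\sum_{k<T}\big(Y_k-\mathbb E[Y_k\mid\mathcal F_k]\big)\Big|\le\frac{K'}{\sqrt T}+2\varepsilon' .$$

Consequently, $\Pr\{\Psi_T\ge\Psi_0+c_1T/2\}\to1$ as $T\to\infty$, uniformly over controllers. Since $\mathcal X_L$ is bounded, Lemma 3 gives $R_T(L)\to1$. ∎

### A.7 Proofs of Theorem 1 and Corollary 1

**Parts (i) and (ii).** Lemma 1 gives the upper bounds. Applying (A.2) to the Euclidean norm gives $\Pr\{x_1\notin\mathcal X_L\}\ge e^{-CL^2}$ for every controller and all large $L$.

**Part (iii).** Fix $\lambda\in(1,\lambda_p)$, and take $\varphi$, $\mathcal C_j$ and $P_j$ from Lemma 2. We first show that there is a constant $K$ such that, with $D=KL^p$,

$$\int\min\{\varphi(Ax+Gu),D\}\,dP_j(G)\ge\lambda\varphi(x)\qquad\text{for all }x\in\mathcal X_L\cap\mathcal C_j,\ u\in\mathbb R^m. \tag{A.6}$$

The inputs with $\varphi(Gu)=0$ for $P_j$-almost every $G$ form a subspace $U_j$. Adding such an input does not change the integral, so we may assume $u\in U_j^\perp$.

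On the unit sphere of $U_j^\perp$, the continuous function $u\mapsto\int\varphi(Gu)\,dP_j$ is positive, and its integrand is uniformly bounded. Hence there is $c_2\in(0,1)$, common to all $j$, such that

$$P_j\{\varphi(Gu)\ge c_2|u|^p\}\ge c_2\qquad\text{for all }u\in U_j^\perp .$$

Choose $K_0$ such that $\varphi(Ax)\le K_0L^p$ and $\lambda\varphi(x)\le K_0L^p$ on $\mathcal X_L$. There are two cases.

- If $c_2|u|^p\ge(K_0+K_0/c_2)L^p$, then $\varphi(Ax+Gu)\ge K_0L^p/c_2$ with probability at least $c_2$. This gives (A.6) for any $K\ge K_0/c_2$.
- Otherwise, $|u|\le CL$. For large $K$ the truncation is then inactive, and (A.6) is (5).

Now choose $r$ with $(\lambda-1)r\ge1+\mathbb E\varphi(w_k)$. Let $L$ be so large that $D\ge2r$ and $x_0\in\mathcal X_L$. For the auxiliary system, put

$$\Psi_k=\min\{\max\{\varphi(x_k),r\},D\}.$$

Since $\varphi\le D$ on $\mathcal X_L$, the drift $\mathbb E[\Psi_{k+1}-\Psi_k\mid\mathcal F_k]$ is bounded as follows.

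- If $x_k\in\mathcal X_L$ and $\varphi(x_k)\ge r$, use $\Psi_{k+1}\ge\min\{\varphi(Ax_k+G_ku_k),D\}-\varphi(w_k)$. By (A.6), the drift is at least $1$.
- If $x_k\in\mathcal X_L$ and $\varphi(x_k)<r$, then $\Psi_{k+1}\ge\Psi_k=r$. By (A.2), the drift is at least $r\beta(2r)$.
- If $x_k\notin\mathcal X_L$, the drift is at least $-D$.

Let $c_3=\min\{1,r\beta(2r)\}$. Summing over $k<T$ gives

$$D\ge\mathbb E\Psi_T-\Psi_0\ge c_3T-(c_3+D)\sum_{k<T}\Pr\{x_k\notin\mathcal X_L\}.$$

For $T\ge2D/c_3$, some $k$ with $1\le k<T$ therefore satisfies

$$\Pr\{x_k\notin\mathcal X_L\}\ge\frac{c_3}{2(c_3+KL^p)}.$$

The constants do not depend on the controller, so Lemma 3 proves (iii).

**Deterministic feedback.** Choose $1<\lambda'<\lambda<\lambda_1$, and take $\varphi$ from Lemma 2 with $p=1$. By (5), $\max_G\varphi(Ax+G\pi(x))\ge\lambda\varphi(x)$ wherever the feedback is used. There, let $G(x)$ be the first member of a fixed dense sequence in $\mathcal G$ for which

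$$\varphi(Ax+G(x)\pi(x))\ge\lambda'\varphi(x).$$

Elsewhere, let $G$ be any constant in $\mathcal G$. With $f(x)=Ax$, this pair is admissible.

Choose $r>0$ larger than the supremum of $\varphi$ on the exceptional bounded set. Whenever $\varphi(x_k)\ge r$, we have $\varphi(x_{k+1})\ge\lambda'\varphi(x_k)-\varphi(w_k)$. The sums

$$S_k=\sum_{i\ge0}(\lambda')^{-i-1}\varphi(w_{k+i})$$

are almost surely finite and satisfy $S_{k+1}=\lambda'S_k-\varphi(w_k)$. By induction, $\varphi(x_k)\ge r+S_k$ implies $\varphi(x_{k+j})\ge(\lambda')^jr+S_{k+j}$ for all $j$.

Choose $t$ with $\Pr\{S_0\le t\}\ge1/2$. Since $S_{k+1}$ is independent of $\mathcal F_{k+1}$, (A.2) gives

$$\Pr\{|x_j|\to\infty\mid\mathcal F_k\}\ge\beta(r+t)/2\qquad\text{for every }k.$$

By Lévy's zero–one law, the state diverges almost surely. ∎

**Corollary 1.** Let $q<p$, and let $\varphi$ be a $p$-norm. Then $\varphi^{q/p}$ is a $q$-norm, and Jensen's inequality gives $\mathcal S(\varphi^{q/p})\le(\mathcal S\varphi)^{q/p}$. Hence $\lambda_p^{1/p}$ is nondecreasing in $p$.

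Replacing $A$ by $sA$ multiplies $\lambda_p^{1/p}$ by $s$, as one sees by rescaling the inputs. A monotone function takes at most countably many values more than once. This proves the first claim.

For a non-marginal pair with $\lambda_1<1$, apply Theorem 1(i). If $\lambda_1>1$, part (iii) gives $R(L)=\Omega(1/L)$. In addition, $\lambda_p<1$ for $p<p_*$, and $\lambda_p>1$ for all $p>p_*$ with at most one exception. Parts (ii) and (iii) then give the exponent $p_*$. ∎

### A.8 Proof of Theorem 2

Choose $\ell\in\mathbb C^n\setminus\{0\}$ with $\ell^\top A=\alpha\ell^\top$ and $|\alpha|=a$. For $0<p<1$, let $\psi(x)=|\ell^\top x|^p$, and take the random gain $g$ of Lemma 4(b). If $\ell^\top x\ne0$, then

$$\mathbb E\,\psi(Ax+gBu)=a^p\psi(x)\,\mathbb E|1-\kappa g|^p\ge(ar_p)^p\psi(x),\qquad\kappa=-\frac{\ell^\top Bu}{\alpha\,\ell^\top x}.$$

The resulting inequality is trivial when $\ell^\top x=0$. By (A.3) and the converse in Lemma 2,

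$$\lambda_p\ge(ar_p)^p\qquad\text{for every }B. \tag{A.7}$$

Now suppose $ar_p<1$. Choose $a'>a$ with $a'r_p<1$, and choose norms on the two blocks such that $\|A_u\|\le a'$ and $\|A_s\|<1$. Under (8), the first block of $Ax+gBu$ equals $(1-g/\gamma)A_ux^u$, and $|u|\le C\|x^u\|$.

Put $\varphi(x)=\|x^u\|^p+\varepsilon\|x^s\|^p$. By Lemma 4(a), every $g\in\Gamma$ satisfies

$$\mathbb E\,\varphi(Ax+gBu)\le\big((a'r_p)^p+C\varepsilon\big)\|x^u\|^p+\varepsilon\|A_s\|^p\|x^s\|^p .$$

For small $\varepsilon>0$, this proves (3). Hence (8) is a conservative input of order $p$, and $\lambda_p<1$.

If $ar_1<1$, the same computation applies with $p=1$ and with $1/\gamma$ replaced by a minimizer $\kappa$ in (7). Thus $\lambda_1<1$, and Theorem 1(i) proves part (i).

If $ar_0<1<ar_1$, Lemma 4(c) gives a unique root $p_*\in(0,1)$. We have shown that $\lambda_p<1$ for $p<p_*$, and (A.7) gives $\lambda_p>1$ for $p_*<p<1$. Monotonicity of $\lambda_p^{1/p}$ then gives $\lambda_1>1$. Theorem 1 proves part (ii).

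Finally, a compact subset of $\mathbb R$ has connected complement in $\mathbb C$. Part (iii) is therefore Lemma 5 with $G_g=gB$ and $b^\top=\ell^\top B$. ∎
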